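# The Critical Slew Rate for Local Stabilization of the Nonlinear ARZ Model with an Arbitrarily Large Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramp metering of the congested Aw–Rascle–Zhang (ARZ) model with an arbitrarily large input delay has been studied for the linearized equations, under the small-gain condition $kk_0<1$ on the boundary reflections. This paper determines what replaces that condition for the nonlinear model, with shocks, when the input cannot change faster than a given rate $R>0$. There is an explicit constant $R_0$, independent of the delay, such that the equilibrium is locally stabilizable if $kk_0<1+R/R_0$ and is not if $kk_0>1+R/R_0$. The delay is constant and known. Initial states have bounded variation and are small in the supremum norm, to a degree that depends on the delay. Below the critical rate, a dense set of small states keeps its shocks forever under every admissible input that keeps the traffic near equilibrium. Above it, a pre-timed signal removes all shocks, and a predictor based on the exact model then reaches the equilibrium in finite time. The case of equality is left open.

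## 1. Introduction

The ARZ model [1, 2] describes freeway traffic by two nonlinear hyperbolic balance laws. In congestion, one family of waves travels downstream and the other upstream. The ends of a road reflect each family into the other, so a disturbance circulates, and each round trip multiplies its fine structure by a factor $-kk_0$. Yu and Krstic [3] stabilized the linearized model with a ramp meter at the outlet.

Cao, Xu and Liu [4] compensate an arbitrarily large input delay for the linearized model when $kk_0<1$, and point out that this condition is not universal. Linear theory offers little beyond it. For a gain above one the delay margin is zero [5], and a fast low-pass filter does not repair a law that cancels the reflection [6]. Stability results for entropy solutions likewise assume dissipative boundary conditions [7, 8, 9].

The difficulty lies in the actuator. To cancel a reflected shock the input must jump, whereas a physical input has a bounded slew rate $R$. For $kk_0>1$, the two standard theories give opposite predictions of the rate that is needed. In the linearized model no finite $R$ suffices, because a jump is multiplied by $-kk_0$ on each round trip under any continuous input. For solutions small in $C^1$, exact controllability [10] uses inputs of small slope, so any $R>0$ suffices. We show that for entropy solutions of small amplitude the answer is a finite positive number,
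$$R_c=(kk_0-1)R_0,$$
with $R_0$ given in (3). We are not aware of an earlier determination of such a threshold. The contributions are the following.

First, we prove an obstruction for all controllers when $R<R_c$ (Theorem 1). Each shock is reflected into a rarefaction fan, and each fan into a compression that the input is too slow to keep from breaking. For a dense set of initial states, the solution either leaves a fixed neighborhood of the equilibrium or oscillates forever. The closest earlier result is that of Bressan and Coclite [11]. There, wave interactions regenerate shocks and prevent exact controllability, but asymptotic stabilization remains possible.

Second, for $R>\max(R_c,0)$ we design a pre-timed signal that removes all shocks from every sufficiently small solution (Theorem 2). It needs only upper bounds on the initial amplitude and on the delay. The signal makes a deliberate excursion from the equilibrium. This idea is Coron's return method [12], which Horsin [13] and Glass [14] applied to entropy solutions.

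Third, we complete this signal to a controller that brings small states to equilibrium in finite time (Theorem 3). The final phase adapts the sideways construction of Li and Rao [10]. Together these results give the criterion in Theorem 4.

Section 2 formulates the problem and Section 3 contains the results and proofs. Section 4 evaluates the threshold for a freeway example, and Section 5 concludes.

**Notation.** The constants $C$, and those implied by $O(\cdot)$, depend only on the traffic parameters and on $R$. Constants $C_\delta$ may also depend on a tolerance $\delta$. None depends on the delay or on the data. The symbol $\Delta$ denotes the difference between two values of a quantity. The *slopes* of a function on an interval are its difference quotients there.

## 2. Problem Formulation

### 2.1. ARZ model

Let $\rho$ be the density, $v$ the speed, and $w=v-V(\rho)$. As in [4], we consider
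$$\rho_t+(\rho v)_x=0,\qquad (\rho w)_t+(\rho vw)_x=-\rho w/\tau,\qquad 0<x<L,\tag{1}$$
$$(\rho v)(0,t)=q^\star,\qquad v(L,t)=\frac{(\rho v)(L,t)}{\rho^\star}+U(t-D).\tag{2}$$
Here $v^\star=V(\rho^\star)>0$ and $q^\star=\rho^\star v^\star$. We assume that $V$ is smooth and, with $Q(\rho)=\rho V(\rho)$, that
$$V'(\rho^\star)<0,\qquad Q''(\rho^\star)<0,\qquad \mu:=-Q'(\rho^\star)>0 .$$
Every congested equilibrium of the Greenshields model satisfies these conditions. Set
$$k=e^{-L/(\tau v^\star)},\quad k_0=\frac{\mu}{v^\star},\quad T=\frac L{v^\star}+\frac L\mu,\quad \kappa=\frac{LQ''(\rho^\star)}{\mu^2V'(\rho^\star)},\quad R_0=\frac1{\kappa(1+k_0)}.\tag{3}$$

### 2.2. Input delay and slew-rate limit

The delay $D\ge0$ is arbitrary. An input is *admissible* if it is Lipschitz on $[-D,\infty)$ with $|\dot U|\le R$. An *initial state* consists of $\rho_0,v_0\in BV(0,L)$ and an admissible history $U|_{[-D,0]}$. The total variation need not be small. Put
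$$\Omega(t)=\|\rho(\cdot,t)-\rho^\star\|_{L^\infty}+\|v(\cdot,t)-v^\star\|_{L^\infty}+\sup_{[t-D,t]}|U|.$$

**Definition.** The equilibrium is *locally stabilizable at rate $R$* if for every $\eta>0$ there is $\varepsilon>0$ with the following property. Each initial state with $\Omega(0)\le\varepsilon$ has an admissible input for which $\Omega(t)\le\eta$ for all $t$, and $\Omega(t)\to0$.

Any locally asymptotically stabilizing controller that respects the rate limit yields this property, whatever its structure and measurements.

### 2.3. Vehicle coordinates

We use the Lagrangian form of the model [15]. The *age* of the vehicle at $(x,t)$ is $\theta=\frac1{q^\star}\int_0^x\rho$, and its *label* is $m=t-\theta$. The label is constant along vehicle paths, and a positive label is the entry time.

The second equation in (1) gives $w=\omega(m)e^{-\theta/\tau}$ for some function $\omega$. With $S(z)=q^\star/V^{-1}(z)$, the first becomes
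$$v_m+\partial_\theta f(m,\theta,v)=0,\qquad f=S\big(v-\omega(m)e^{-\theta/\tau}\big)-v.\tag{4}$$
The position is recovered from $x_\theta=v$ and $x_m=-f$. Put $\Theta^\star=L/v^\star$. Direct differentiation gives
$$\beta:=1-S'(v^\star)=\frac{\mu}{\mu+v^\star}\in(0,1),\qquad \frac{\Theta^\star}{\beta}=T,\qquad S''(v^\star)=\frac{\kappa\beta^2}{\Theta^\star}>0.$$

The domain is $\max(0,-m)<\theta<\Theta(m)$, where $\Theta(m)$ is the age at exit. For $m<0$, the initial state determines $\omega$. For $m>0$, the inlet condition says that $f=0$ at $\theta=0$, that is,
$$\omega(m)=W(v(m,0)),\qquad W(v)=v-V(q^\star/v),\qquad W'(v^\star)=-k_0.\tag{5}$$
Near the equilibrium the outlet condition can be solved for $v$. On $\theta=\Theta(m)$ this gives
$$v=B\big(\omega(m)e^{-\Theta/\tau},\,U(m+\Theta-D)\big),\qquad \Theta'=f/v,\tag{6}$$
where $B$ is smooth and $B(w,U)=v^\star+w+(1+k_0)U+O(w^2+U^2)$.

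A *solution* is a triple $(\omega,\Theta,v)$ that takes the initial data and satisfies (5)–(6), where $\Theta$ is Lipschitz, $\omega$ and $v$ have locally bounded variation, and $v$ is an entropy solution of (4). These are the usual entropy solutions of (1)–(2), since the change of variables preserves weak solutions and entropy inequalities [16].

The *size* of a solution on a set of labels is the supremum of $|v-v^\star|$, $|\omega|$ and the input acting there. If the size is at most $\eta$, then (6) and $x=L$ at the outlet give $|\Theta-\Theta^\star|+|\Theta'|\le C\eta$. We always take $\eta$ small, and we normalize by
$$c=kk_0,\qquad r=\frac R{R_0},\qquad Y(m)=\kappa\big(v(m,0)-v^\star\big),\qquad u(s)=\frac{U(s+\Theta^\star-D)}{R_0}.$$
The rate limit is now $|u'|\le r$, and the threshold to be proved is $r=c-1$.

## 3. Main results

### 3.1. Characteristics and well-posedness

In the variable $y=\kappa(v-v^\star)$, the characteristics of (4) solve
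$$\frac{d\theta}{dm}=f_v=-\beta+\frac{\beta^2}{\Theta^\star}y+\psi_1,\qquad \frac{dy}{dm}=-\kappa f_\theta=\psi_2.\tag{7}$$
If $\omega$ and $y$ are $O(\eta)$, then each $\psi_i$ is a constant multiple of $\omega(m)e^{-\theta/\tau}$ plus $O(\eta^2)$. Its derivatives in $\theta$ and $y$ are $O(\eta)$.

**Lemma 1.** *Let $|\omega|\le\eta$.*

*(a) The characteristic that starts at label $\xi$ and age $\theta_0\le2\Theta^\star$ with value $p=O(\eta)$ reaches $\theta=0$ with label and value*
$$m=\xi+\frac{\theta_0}\beta+\frac{\theta_0}{\Theta^\star}p+\varphi_1,\qquad y=p+\varphi_2.\tag{8}$$
*The $\varphi_i$ are $C\eta$-Lipschitz in $(\xi,\theta_0,p)$. Moreover $|\varphi_i|\le C(M+\eta^2)$, where $M=\sup_{\xi\le s\le m}|\int_\xi^s\omega|$.*

*(b) Prescribe $\delta$-Lipschitz values of size $O(\eta)$ on the outlet or on the inlet, with $\delta$ small. The characteristics issued from them, forward or backward respectively, do not meet in $0\le\theta\le2\Theta^\star$. They carry a $C(\delta+\eta)$-Lipschitz solution of (4).*

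*Proof.* For $|m-\xi|\le3T$, integration of (7) gives
$$\theta(m)=\theta_0-\Big(\beta-\frac{\beta^2p}{\Theta^\star}\Big)(m-\xi)+e_1,\qquad y(m)=p+e_2,$$
where the $e_i$ consist of single and double integrals of the $\psi_i$. The flow of (7) is Lipschitz, so the $e_i$ are $C\eta$-Lipschitz in $(m,\xi,\theta_0,p)$. Integrating the terms $\omega e^{-\theta/\tau}$ by parts gives $|e_i|\le C(M+\eta^2)$. Solving $\theta(m)=0$ proves (a).

In (b), two characteristics issued $\Delta\xi$ apart satisfy $\Delta\theta=(\beta+O(\delta+\eta))\Delta\xi$ and $\Delta y=O(\delta+\eta)\Delta\xi$ at each common label. Together with $dy/dm=O(\eta)$, this proves (b). ∎

Let $\Gamma$ be the initial segment $\theta=-m$, traversed from $x=0$ to $x=L$, followed by the outlet curve. Since $-1<f_v<-\beta/2$, characteristics enter through $\Gamma$ and leave through the inlet.

Suppose for the moment that a small $\omega\in BV$ is given. Because $U$ is Lipschitz, (6) is a Carathéodory equation that determines $\Theta$ and the data on $\Gamma$. We use two classical facts about the resulting scalar problem.

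* It has a unique entropy solution, which obeys the usual supremum and variation bounds, has finite propagation speed, and depends continuously in $L^1$ on the data [17, 18]. Solutions $v,\hat v$ for two coefficients $\omega,\hat\omega$ satisfy the Kruzhkov inequality with flux error (see [19]),
$$\partial_m|v-\hat v|+\partial_\theta\big[\operatorname{sgn}(v-\hat v)\big(f(m,\theta,v)-f(m,\theta,\hat v)\big)\big]\le C|\omega-\hat\omega|\,(1+|\partial_\theta\hat v|).\tag{9}$$
These estimates involve no derivative of $f$ in $m$, so they extend from smooth $\omega$ by approximation.
* For a smooth flux that is strictly convex in $v$, the backward characteristic from a point of continuity solves (7) and carries the values of $v$. Two such curves can meet only at their end points [20].

**Lemma 2.** *The trace $Y$ has locally bounded variation; take it right-continuous. For every $m>0$, the backward solution of (7) from $(m,0)$ with value $Y(m)$ meets $\Gamma$ with a value $p$ between the one-sided limits of the data. These curves do not cross.*

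We call $m$ the *head* of this characteristic and the point of $\Gamma$ its *foot*. The label of the foot is $\xi(m)$. Since the curves do not cross, the foot moves monotonically along $\Gamma$. Since also $f_{vv}>0$, the value $p$ increases with $m$ among heads with a common foot, and $Y$ jumps only downward.

*Proof.* Mollify $\omega$, $\Theta$ and the data along $\Gamma$, and continue the resulting solution slightly beyond $\theta=0$. This solution is Lipschitz near $\Gamma$, so the second fact gives the assertions about characteristics for almost every $m$.

As the mollification is removed, the traces converge almost everywhere along a subsequence, and the solutions of (7) converge uniformly. The assertions therefore hold almost everywhere in the limit. Summing (8) over ordered feet gives
$$\operatorname{TV}(Y;[0,m])\le C\big(1+m+\text{variation of the data on }\Gamma\text{ up to the foot of }m\big).\tag{10}$$
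Limits from the right extend the assertions to every $m$. ∎

**Lemma 3.** *A small initial state and a small admissible input determine a solution on the labels $m\le0$, of size at most $C(\Omega(0)+\sup|U|)$. A solution of size $\varepsilon$ on the labels $m\le m_0$, with $m_0\ge0$, has a unique small continuation to $m\le m_0+s$, of size at most $Ce^{Cs}(\varepsilon+\sup|U|)$, provided this bound is small.*

*Proof.* For $m\le0$ the coefficient $\omega$ is given, so the scalar theory applies.

On $[m_0,m_0+h]$, condition (5) asks for a fixed point of $\omega\mapsto W(v(\cdot,0))$. Integrating (9) over the triangle $0<\theta<m_0+h-m$ gives
$$\frac\beta2\int_{m_0}^{m_0+h}|v-\hat v|(m,0)\,dm\le C\big(h+\operatorname{TV}(v(m_0,\cdot);(0,h))\big)\int_{m_0}^{m_0+h}|\omega-\hat\omega|\,dm.$$
The factor on the right tends to zero with $h$, so the map is an $L^1$ contraction for small $h$. By (7), it preserves a suitable $L^\infty$ ball. A foot on the outlet satisfies $\xi(m)<m-T/2$, so (10) bounds the variation of the image independently of the unknown $\omega$. Hence there is a unique fixed point of bounded variation.

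Let $a(m)$ be the supremum of $|\omega|$ up to label $m$. By (5)–(8),
$$a(m)\le C\Big(\varepsilon+\sup|U|+a(m-T/2)+\int_{m_0}^m a\Big).$$
Multiplying by a sufficiently fast decaying exponential and taking the supremum gives the size bound. Iterating (10) in steps of $T/2$ bounds the variation on bounded sets of labels. The solution therefore extends to the end point of any interval of existence within the stated range, and then beyond it. ∎

The next lemma describes one round trip.

**Lemma 4.** *Consider a solution of size $\eta$ and a head $m$ whose foot $\xi$ is on the outlet. Then*
$$m=\xi+T+p+O(|\Theta(\xi)-\Theta^\star|+M+\eta^2),\qquad Y(m)=p+O(M+\eta^2).\tag{11}$$
*For two such heads,*
$$(\Delta m,\Delta Y)=(\Delta\xi+\Delta p,\ \Delta p)+O(\eta)(|\Delta\xi|+|\Delta p|).\tag{12}$$
*If $\xi>0$, put $\tilde\xi=\xi+\Theta(\xi)-\Theta^\star$. There is $y$ between $Y(\xi-)$ and $Y(\xi)$ such that*
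$$p=-cy+u(\tilde\xi)+G,\qquad |G|\le C\eta^2,\qquad |\Delta G|\le C\eta(|\Delta\xi|+|\Delta y|).\tag{13}$$

*Proof.* Formulas (11) and (12) are (8) with $\theta_0=\Theta(\xi)$. By (5) and (6), the outlet value of $\kappa(v-v^\star)$ is a smooth function of $(Y,u(\tilde\xi),\Theta-\Theta^\star)$ with linear part $-cY+u(\tilde\xi)$. Lemma 2 and the intermediate value theorem give (13). ∎

Since $\Delta m>0$ implies $\Delta\xi\ge0$, formula (12) contains Oleinik's inequality
$$\Delta Y\le(1+C\eta)\Delta m\qquad(\Delta m>0).\tag{14}$$

### 3.2. Persistence of shocks below the critical rate

**Theorem 1.** *Assume $kk_0>1+R/R_0$. There are $\eta_0,\Lambda,c_0>0$, independent of $D$, with the following property. Suppose that $[0,L]$ splits into $n$ intervals, on each of which $v_0$ and $w_0=v_0-V(\rho_0)$ are affine with slopes of modulus at least $\Lambda$. Let $U$ be any admissible input for which the solution is global and $\Omega(t)\le\eta_0$ for all $t$. Then*
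$$\|\rho(\cdot,t)-\rho^\star\|_{L^1}+\|v(\cdot,t)-v^\star\|_{L^1}\ge c_0/n\qquad(t\ge3T).$$
*Moreover, after time $3T$ the inlet speed jumps in every time interval of length $T$.*

These initial profiles are dense, for the supremum norm, among small profiles of bounded variation: approximate by step functions and add a fine zigzag. They include continuous profiles of arbitrarily small amplitude.

*Proof.* Put $\delta=(c-1-r)/(2+2c)$, so that $c(1-\delta)-r>1+\delta$. Call an interval *rising* if all slopes of $Y$ on it are at least $1-\delta$. Since $Y$ has no upward jumps, it is continuous on such an interval. A *tooth* is a rising interval of the form $[a,b)$.

*Step 1: an open rising interval of positive labels contains the foot of at most one head.* Suppose that two heads, with $\Delta m>0$, have their feet there. The outlet datum is continuous on the interval, so the feet are distinct and $\Delta\xi>0$. For small $\eta_0$, formula (13) and the rate limit give
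$$\Delta p\le-(c-C\eta_0)\Delta y+(r+C\eta_0)\Delta\xi\le-(1+\delta)\Delta\xi.$$
Then (12) gives $\Delta m<0$, a contradiction.

*Step 2: a tooth produces at most one tooth.* Let $b_0=0$, and let $b_{j+1}$ be the first $m>0$ with $\xi(m)\ge b_j$. On the outlet, $\xi$ is nondecreasing and right-continuous, and $m-\xi(m)=T+O(\eta_0)$. Thus the intervals $E_j=[b_j,b_{j+1})$ have length $T+O(\eta_0)$, and $E_{j+1}=\xi^{-1}(E_j)$.

The preimage of a tooth $[a,b)$ is empty or is an interval $[a',b')$. If one of its heads had its foot in $(a,b)$, so would all later heads in it, contrary to Step 1. Hence all its feet equal $a$. By (12), the slopes of $Y$ on $[a',b')$ are then $1+O(\eta_0)$, so it is a tooth.

*Step 3: $E_1$ is a union of at most $Cn$ teeth.* The part of $\Gamma$ with negative labels consists of $2n$ arcs and their end points. On each arc the datum is monotone and
$$|\Delta p|\ge(\Lambda/C-C)(|\Delta\xi|+|\Delta\theta_0|).$$
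On the initial segment this is the assumption on $v_0$. On the outlet it follows from (6), the assumption on $w_0$ and the rate limit.

Let $0<\delta_1\ll\delta$, and take $\Lambda$ large and $\eta_0$ small. The heads whose feet lie on one arc, or at one end point, form an interval. On this interval $\Delta p/\Delta m$ has a fixed sign, and (8) gives
$$|\Delta Y-\Delta p|\le\delta_1|\Delta p|,\qquad |\Delta m-h\Delta p|\le\delta_1|\Delta p|,\qquad h=\theta_0/\Theta^\star\in[0,1+\delta_1].$$
If the sign is positive, the interval is rising. If it is negative, all slopes are at most $-1/(2\delta_1)$, and we call the interval *falling*. So $E_0$ consists of at most $Cn$ points and open intervals of these two kinds.

Now take preimages. A rising interval gives at most a point, by Step 1. A point gives a rising interval, by (12). Over a falling interval, (13) gives $|\Delta\xi|\le C\delta_1|\Delta p|$, so its preimage is also rising by (12). Right-continuity of $Y$ turns this partition of $E_1$ into a partition into teeth.

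*Step 4: the lower bound.* By Steps 2 and 3, every $E_j$ with $j\ge1$ consists of at most $Cn$ teeth. For $t\ge3T$, the interval $Z=[t-\Theta^\star/2,t]$ meets at most two of the $E_j$. It is therefore divided into at most $Cn$ rising intervals, of lengths $l_i$. All slopes on them exceed $1/2$, so by the Cauchy–Schwarz inequality
$$\int_Z|Y|\ge\frac18\sum_i l_i^2\ge\frac1{Cn}.$$
The vehicles with labels in $Z$ are on the road at time $t$, and they carry $|w|\ge|Y|/C$. This proves the lower bound. Finally, $Y=O(\eta_0)$ cannot rise with slope above $1/2$ for a time $T$, so it must jump. ∎

### 3.3. Controller design

From now on, $r>0$ and $r>c-1$. Without its error terms, Lemma 4 is the map
$$(\xi,y)\mapsto(\xi+T+p,\ p),\qquad p=-cy+u(\xi).$$
Where $u'=a$, this map sends a slope $s$ to
$$F_a(s)=\frac{a-cs}{1+a-cs},\qquad F_a(-\infty)=1.$$

Let $\lambda$ be the positive root of $\lambda^2=(1+r-c)\lambda+c$. Then $\lambda>1$ and $\lambda^2>c$. In the variable $z=1-s$, the map $F_r$ is $z\mapsto1/(1+r-c+cz)$. It preserves $[0,\infty]$. Its fixed point $1/\lambda$ has multiplier $-c/\lambda^2$, and its other fixed point is negative. Therefore
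$$F_r([-\infty,1])\subset[-\infty,1],\qquad \operatorname{diam}F_r^K([-\infty,1])\to0\quad(K\to\infty).\tag{15}$$

Thus repeated ramps at full rate erase all slopes allowed by (14), including shocks. A small input cannot ramp upward all the time, however. We will apply the ramps on short intervals and stretch these intervals until they cover almost the whole round trip. A second pass treats the rest.

**Lemma 5.** *For $\vartheta\in(0,\frac12]$ there is an integer $\ell$ such that, for all large $K$ and $N=K+\ell$, the following objects exist:*

* *a sequence $(g_n)_{n\in\mathbb Z}$ with $g_n=1$ for $n\le0$ and $g_n=g_N$ for $n\ge N$;*
* *a smooth, even, 1-periodic function $\chi$ of mean zero, which vanishes near the integers and equals 1 on a closed interval $I$ centered at $\frac12$.*

*With $J_n=1+(g_n-1)\chi$ and $a_n=\big(J_{n+1}-(1-c)J_n-cJ_{n-1}\big)/J_n$, they satisfy*
$$J_n\ge\vartheta,\qquad J_{n+1}/J_n\ge\vartheta,\qquad|a_n|\le r,\qquad g_N|I|>1-\vartheta,$$
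*and $a_n=r$ on $I$ for $0\le n<K$.*

*Proof.* Put $g_{n+1}=(1+r-c)g_n+cg_{n-1}$ for $0\le n<K$. Then let $d=g_K-g_{K-1}$, and put $g_{n+1}=g_n+d$ for $K\le n<N$.

Up to index $K$ the increments start with $0,r$ and obey the same positive recurrence, so $(g_n)$ is nondecreasing. The roots of the recurrence are $\lambda$ and $-c/\lambda$, so $d/g_K\to1-1/\lambda$. Since $r=(\lambda+c)(1-1/\lambda)$, for large $K$ we have
$$(1+c)d\le rg_K,\qquad g_K\le C_0d,\qquad C_0:=2\lambda/(\lambda-1).$$
The quantity $\mathcal L_n=g_{n+1}-(1-c)g_n-cg_{n-1}$ equals $rg_n$ for $0\le n<K$, equals $(1+c)d$ for $K\le n<N$, equals $cd$ for $n=N$, and vanishes otherwise. Hence $0\le\mathcal L_n\le r\min(g_n,g_K)$.

Take $\ell\ge C_0/\vartheta$ and $\nu=(1-\vartheta)/(g_N-1)$. Then $\nu g_K\le g_K/(\ell d)\le\vartheta$. Consider the step function that equals 1 on the centered interval of length $\nu/(1+\nu)$ and $-\nu$ on the rest of $[0,1]$. It has mean zero, and
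$$g_N\frac{\nu}{1+\nu}=1-\frac{\vartheta}{1+\nu}>1-\vartheta.$$
Shrinking and smoothing its two parts slightly gives $\chi$ with values in $[-\nu,1]$ and $g_N|I|>1-\vartheta$.

Finally, $a_n=\chi\mathcal L_n/J_n$. Where $\chi\ge0$, we have $J_{n+1}\ge J_n\ge\max(1,\chi g_n)$, so $0\le a_n\le r$. Where $\chi<0$, we have $\vartheta\le J_n\le1$, so $|a_n|\le\nu rg_K/\vartheta\le r$. ∎

Let $H>0$ be such that $T/H$ is an integer, and put $X(\zeta)=\int_0^\zeta\chi$. We define a *block* starting at label $s$. For $\xi\in[s+nT,s+(n+1)T]$ and the *phase* $\zeta=(\xi-s)/H$, set
$$A(\xi)=\xi+H(g_n-1)X(\zeta),\qquad u(A(\xi))=H\mathcal L_nX(\zeta),\qquad \bar Y(A(\xi))=H(g_n-g_{n-1})X(\zeta).\tag{16}$$

The function $X$ is odd and periodic, and it vanishes near the integers. Thus $A$ is a smooth diffeomorphism, with $A'=J_n$, that preserves each cell $s+H[j,j+1]$. The functions $u$ and $\bar Y$ are smooth, have mean zero on each cell, and vanish outside $[s,s+(N+1)T]$. Also $u'(A(\xi))=a_n(\zeta)$, so the rate limit holds.

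Our signal is the sum of two blocks, whose parameters carry the indices 1 and 2. We set
$$s_1=D+3T,\qquad s_2=s_1+(N_1+1)T+\frac H2,\qquad m_1=s_1+(N_1+N_2+8)T,$$
and start block $i$ at $s_i$. From now on $u$ and $\bar Y$ denote the sums. They vanish after $m_1-5T$. In physical time this signal does not depend on $D$, and neither does $T_1:=m_1-D$.

Put $\bar p=-c\bar Y+u$ and $\Phi(\xi)=\xi+T+\bar p(\xi)$. Within a block, (16) gives $\Phi(A(\xi))=A(\xi+T)$, so $\Phi'=J_{n+1}/J_n$. Elsewhere $\Phi$ is translation by $T$. In both cases
$$\bar Y(\Phi(\xi))=\bar p(\xi),\qquad \bar Y'(\Phi(\xi))=F_{u'(\xi)}(\bar Y'(\xi)).\tag{17}$$

**Lemma 6.** *Given $\delta>0$, the parameters of the blocks can be chosen, independently of $H$ and $D$, so that the following holds. Every $m\in[m_1-4T,m_1]$ is the end of an orbit $\xi_0,\dots,\xi_j=m$ of $\Phi$, with $\xi_0\ge s_1$ and $j\le C_\delta$, along which the sets*
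$$\Sigma_0=[-\infty,1],\qquad \Sigma_{l+1}=F_{u'(\xi_l)}(\Sigma_l)$$
*satisfy $\Sigma_j\subset[-\delta/2,\delta/2]$. Moreover $1+u'(\xi_l)-cs\ge1/C_\delta$ for $s\in\Sigma_l$ and $l<j$.*

*Proof.* Choose the second block first, with $\vartheta_2=\frac12$, and put $n_2=\ell_2+10$. Then choose the first block, with $\vartheta_1=\min(|I_2|,\frac12)$, and put $n_1=\ell_1+N_2+10$. Neither $\vartheta_i$ nor $n_i$ depends on $K_i$. By (15), we can take each $K_i$ so large that
$$\Big(1+\frac{4c}{\vartheta_i^2}\Big)^{n_i}\operatorname{diam}F_r^{K_i}([-\infty,1])\le\min\Big(\frac\delta2,\frac{\vartheta_i}{2c}\Big).\tag{18}$$

The backward orbit of $m$ meets each interval $[s_i,s_i+T)$. We claim that for at least one $i$ its phase there lies in $I_i$, modulo 1. The first block maps the phases in $I_1$ onto the centered interval of length $g_{N_1}|I_1|>1-\vartheta_1$. Every other phase ends within $\vartheta_1/2$ of an integer. The second block is shifted by half a cell, so it sees such a phase in $I_2$. This proves the claim.

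Start the orbit at that point, where $\bar Y'=0\in\Sigma_0$. Its first $K_i$ steps have $u'=r$ and denominators at least $1+r-c$. At most $n_i$ steps remain, because an orbit advances by $T$ per step, up to a total shift of less than $H$ in each block.

By (17), $\Sigma_l$ always contains $\bar Y'(\xi_l)$. In the remaining steps, the denominator of $F_{u'}$ at this slope is $\Phi'\ge\vartheta_i$. Within distance $\vartheta_i/(2c)$ of this slope, the denominator is at least $\vartheta_i/2$ and $|F_{u'}'|\le4c/\vartheta_i^2$. By (18) and induction, the sets $\Sigma_l$ stay within this distance, and $\Sigma_j$ lies within $\delta/2$ of $\bar Y'(m)=0$. ∎

### 3.4. Stability analysis

The *pre-timed input* returns linearly from $U(0)$ to zero during $[0,T]$ and then follows the two-block signal.

**Theorem 2.** *Assume $R>0$ and $kk_0<1+R/R_0$. Let $\delta>0$ be small, let $\bar D\ge0$, and let $0<\varepsilon\le e^{-C\bar D}/C_\delta$. There is a cell length $H$ such that, for every $D\le\bar D$ and every initial state with $\Omega(0)\le\varepsilon$, the pre-timed input is admissible and has the following effect. The solution exists up to label $m_1=D+T_1$ and has size at most $C_\delta e^{C\bar D}\varepsilon$. On the labels $[m_1-2T,m_1]$, the functions $v$ and $\omega$ are $C\delta$-Lipschitz. In particular, the road carries no shock at time $D+T_1$.*

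*Proof.* The blocks do not act on the labels up to $s_0=D+2T$. By Lemma 3, the size there is at most $\varepsilon_1=Ce^{C\bar D}\varepsilon$. We prove the result whenever
$$\sigma:=(H+\varepsilon_1/H)^{1/2}$$
is below a constant that depends only on $\delta$ and the fixed parameters. This suffices: choose $H\in[C_\delta\varepsilon_1,2C_\delta\varepsilon_1]$ with $T/H$ an integer and $C_\delta$ large, and then restrict $\varepsilon$.

By Lemma 3 again, the solution exists up to label $m_1+T$ and has size $\eta\le C_\delta H$. Below, $o(1)$ tends to zero with $\sigma$, uniformly in the data.

*Step 1: the solution follows the design.* Let $\mathcal E(m)=\sup_{0\le s\le m}|Y(s)-\bar Y(s)|$. We have $\omega=-k_0Y/\kappa+O(\eta^2)$, and $\bar Y$ has mean zero on each cell. Hence the integral of $\omega$ over any subinterval of $[s_0-2T,m]$ is bounded by
$$C_\delta\Big(\varepsilon_1+H^2+\int_{s_0}^m\mathcal E\Big).\tag{19}$$
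By (6), $\Theta'$ is a fixed linear combination of $\omega(\xi)$ and $u(\tilde\xi)$, plus $O(\eta^2)$. Since $u$ has mean zero on each cell and $d\tilde\xi=(1+O(\eta))\,d\xi$, the bound (19) also holds for $|\Theta-\Theta^\star|$ up to label $m$.

Let $\xi$ be the foot of $m\ge s_0$. By (11) and (13),
$$|m-\Phi(\xi)|+|Y(m)-\bar p(\xi)|\le C_\delta\Big(\varepsilon_1+H^2+\mathcal E(m-T/2)+\int_{s_0}^m\mathcal E\Big).$$
By (17) and $|\bar Y'|\le C_\delta$, the same bound holds for $\mathcal E(m)$. Gronwall's argument, as in Lemma 3, gives
$$\mathcal E(m)+|\Theta(m)-\Theta^\star|+|\xi(m)-\Phi^{-1}(m)|\le C_\delta\sigma^2H\qquad(s_0\le m\le m_1+T).\tag{20}$$

*Step 2: the slopes follow the design.* Fix $m\in[m_1-4T,m_1]$ and its orbit from Lemma 6. Let $Z_l$ be the open interval with center $\xi_l$ and radius $(2/\vartheta_1)^{j-l}\sigma H$. Since $\Phi'\ge\vartheta_1$, formula (20) shows that all heads in $Z_{l+1}$ have their feet in $Z_l$. Since $|u''|\le C_\delta/H$, it also shows that $u'(\tilde\xi)=u'(\xi_l)+o(1)$ for $\xi\in Z_l$.

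We claim that the slopes of $Y$ on $Z_l$ lie within $o(1)$ of $\Sigma_l$. For $l=0$ this is (14). Assume it for $l$, and take two heads in $Z_{l+1}$. With $a=u'(\xi_l)$, formulas (12) and (13) give
$$(\Delta m,\Delta Y)=\big((1+a)\Delta\xi-c\Delta y,\ a\Delta\xi-c\Delta y\big)+o(1)(|\Delta\xi|+|\Delta y|).$$

If $\Delta\xi=0$, then $Y$ jumps at the common foot. This forces $l=0$, and $\Delta Y/\Delta m=1+o(1)$ with $1=F_a(-\infty)\in\Sigma_1$.

If $\Delta\xi>0$, then $\Delta y/\Delta\xi$ lies within $o(1)$ of $\Sigma_l$. The denominator bound in Lemma 6 gives
$$(1+a)\Delta\xi-c\Delta y\ge(|\Delta\xi|+|\Delta y|)/C_\delta.$$
Thus $\Delta Y/\Delta m$ lies within $o(1)$ of $F_a(\Sigma_l)=\Sigma_{l+1}$, which proves the claim.

*Step 3: regularity on the road.* For small $\sigma$, the trace $Y$ is $\delta$-Lipschitz near each point of $[m_1-4T,m_1]$, and hence on that interval. We may also assume $\eta\le\delta$. The input vanishes on these labels. By (5) and (13), both $\omega$ and the outlet datum are therefore $C\delta$-Lipschitz there. Lemma 1(b) gives a $C\delta$-Lipschitz solution of (4) that covers the labels $[m_1-2T,m_1]$. It equals $v$ by uniqueness and finite propagation speed. These labels include all vehicles on the road at time $m_1$. ∎

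**Theorem 3.** *Assume $R>0$ and $kk_0<1+R/R_0$. There are $T_f,C>0$, independent of $D$, such that every initial state with $\Omega(0)\le e^{-CD}/C$ has an admissible input for which*
$$\Omega(t)\le Ce^{CD}\Omega(0)\quad(t\ge0),\qquad \Omega(t)=0\quad(t\ge D+T_f).$$

*Proof.* If $\Omega(0)=0$, take $U=0$. Otherwise apply Theorem 2 with $\bar D=D$, $\varepsilon=\Omega(0)$ and a small $\delta$ fixed below. Let $\eta$ be the size of the solution. We replace the tail of the input.

Let $\hat Y$ equal $Y$ up to $m_1$, go linearly to zero on $[m_1,m_1+T]$, and vanish afterwards. Let $\hat\omega=W(v^\star+\hat Y/\kappa)$. With this coefficient, solve (7) backward from the inlet values $\hat Y(m)$, $m\ge m_1-T/2$, up to age $2\Theta^\star$. By Lemma 1(b), this gives a $C(\delta+\eta)$-Lipschitz solution $\hat v$ of (4), of size $O(\eta)$.

A characteristic with head in $[m_1-T/2,m_1]$ meets only labels where $\hat\omega=\omega$. It is therefore a characteristic of the old solution, which is Lipschitz there. So $\hat v$ and $v$ agree on a strip. We keep $v$ on the earlier side of this strip and write $\hat v$ for the joined solution.

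For $m\ge\xi(m_1)$, define the new outlet and input by
$$\int_0^{\hat\Theta(m)}\hat v\,d\theta=L,\qquad \hat U\big(m+\hat\Theta(m)-D\big)=\hat v\Big(1-\frac{\hat\rho}{\rho^\star}\Big)\Big|_{\theta=\hat\Theta(m)},\tag{21}$$
where $\hat\rho=V^{-1}(\hat v-\hat\omega e^{-\theta/\tau})$. The flux vanishes at the inlet, so differentiating the first identity gives $\hat\Theta'=f/\hat v$. Thus (5) and (6) hold.

At $m=\xi(m_1)$ the new outlet and input agree with the old ones. The corresponding input time is positive, so the history is unchanged. The input (21) is $C(\delta+\eta)$-Lipschitz. It is admissible once $\delta$, and then $\eta$, are small enough.

For $m\ge m_1+T$ we have $\hat\omega=0$ and $\hat Y=0$. On these labels $\hat v=v^\star$, $\hat\rho=\rho^\star$ and the input is zero. Hence $T_f=T_1+2T$ has the required property. By Lemma 3, the constructed solution is the one that this input produces. ∎

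Theorems 1 and 3 give the main result.

**Theorem 4.** *Let $R>0$ and $D\ge0$. Under the assumptions of Section 2, the equilibrium of (1)–(2) is locally stabilizable at rate $R$ if*
$$kk_0<1+\frac R{R_0},$$
*and it is not locally stabilizable at rate $R$ if $kk_0>1+R/R_0$.*

**Remark 1.** The input in Theorem 3 is computed from the state at time 0. Repeating the computation every $D+T_f$ time units gives a sampled state feedback. Only the final phase (21) uses a prediction and the exact value of $D$. We claim no robustness to errors in that prediction, and we have not tried to make $T_f$ small.

**Remark 2.** For $V(\rho)=v_f(1-(\rho/\rho_m)^\gamma)$, put $z=(\rho^\star/\rho_m)^\gamma\in(\frac1{1+\gamma},1)$. Then $Q''/V'=1+\gamma$, and
$$kk_0=e^{-\frac{L}{\tau v_f(1-z)}}\,\frac{(1+\gamma)z-1}{1-z},\qquad R_0=\frac{v_f^2}{L}\,\frac{(1-z)\big((1+\gamma)z-1\big)^2}{\gamma(1+\gamma)z}.$$
The small-gain threshold of [4] is the limit of Theorem 4 as $R\to0$.

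## 4. Numerical example

We evaluate the threshold for the parameters of the first example in [4]: $\gamma=1$, $v_f=40$ m/s, $\rho_m=150$ veh/km, $\rho^\star=120$ veh/km and $\tau=60$ s. With $L$ in meters, $kk_0=3e^{-L/480}$ and $R_0=72/L$ m/s². The small-gain condition fails on roads shorter than about 527 m. By (2), $\rho^\star U$ is the metered flow, so $\rho^\star R_c$ is its critical rate of change.

| $L$ (m) | $kk_0$ | Critical slew rate (m/s²) | In flow units (veh/h per minute) |
|---|---|---|---|
| 1000 | 0.37 | 0 | 0 |
| 500 | 1.06 | 0.0084 | about 220 |
| 400 | 1.30 | 0.055 | about 1400 |
| 300 | 1.61 | 0.145 | about 3800 |

These values hold for every delay. They are evaluations of the formulas, not simulation results.

## 5. Conclusion

For the nonlinear congested ARZ model with a known constant input delay, local stabilizability with a rate-limited meter is decided by comparing $kk_0$ with $1+R/R_0$, except at equality. The delay enters our bounds on the admissible initial states and on the settling time, but it does not move the threshold. The case of equality, inputs that take the traffic far from equilibrium, and the minimal settling time remain open.
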